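\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\po}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eff}{\mathsf{eff}}
\newcommand{\risk}{\mathsf{risk}}
\newcommand{\osc}{\mathsf{osc}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\De}{\mathcal{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\cqfd}{\hfill{$\Box$}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}

\title{The exact efficiency of truncation\\ in species richness estimation}
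\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Species richness is usually estimated from the numbers of species seen $1,\dots,\tau$ times, the other observed species being merely counted. We determine what this truncation costs. The setting is a Poisson abundance model with a sample of order $n$, in which the rare species follow any prescribed model and the intensities of the abundant species are arbitrary. We prove that, for minimax estimation, truncating at $\tau=c\log n$ is asymptotically equivalent to multiplying the sampling effort by a factor $\eff(c)$. The factor is the same for every model of the rare species, for every real parameter of these species, and for the total number of species. It equals $2c$ up to $c=1/\log 9$, where it reaches $1/\log 3\approx0.91$. Beyond this point it is given by elliptic integrals, and $1-\eff(c)\sim 8\e^{-2-2\pi\sqrt c}$. We also find the sharp error exponents, as functions of the cutoff, for estimating the number of species in semiparametric models and for predicting the richness of a larger sample.
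\end{abstract}

\section{Introduction}

A sample from a community reveals some species and misses others. Since \citet{FCW}, inference on the missing ones has rested on the table $(n_x)_{x\ge1}$, where $n_x$ is the number of species seen exactly $x$ times. In practice the table is cut at a threshold $\tau$, customarily $10$, and the species above the threshold are only counted. This is done with coverage estimators \citep{CL} and with nonparametric likelihood \citep{WL}. It is built into the moment bounds of \citet{Harris}, \citet{Chao} and \citet{ML}. The polynomial estimator of \citet{WY} and the binomially smoothed estimator of \citet{OSW} also truncate, at a multiple of the logarithm of the sample size.

\citet{KOG} asked what justifies this practice. They proposed a model in which the abundant species never produce a count of $\tau$ or less, and derived an efficient estimator in it. Their model has the threshold built in, so it cannot say what is lost when no such threshold exists, as is the case under Poisson sampling. They left it open to remove this assumption, to relate Poisson mixture fits to Chebyshev polynomials, and to obtain adaptive rates. Existing minimax theory \citep{WY,OSW,PW} measures the difficulty of particular problems given the whole table. Here we compare the truncated table with the whole one, for all problems about rare species at once. The contributions are these.

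\begin{itemize}
\item We prove that there is an exact rate of exchange between the cutoff and the sampling effort (Theorem~\ref{th:main}). The comparison of minimax errors loses no constant factor. It requires no smoothness, convexity or identifiability of the model for the rare species.

\item We compute the rate of exchange (Proposition~\ref{pr:eff}). It is linear in the cutoff up to $\tau=\frac12\log_3 n$, where a phase transition occurs. No cutoff of order $\log n$ is fully efficient, but the loss then falls like $\exp(-2\pi\sqrt{\tau/\log n})$.

\item We revisit the Poisson and Gamma--Poisson models of \citet{KOG} when the abundant species may be seen only a few times. We find the sharp exponent of the error in the number of species, and attain it without knowing where the abundant range begins (Theorem~\ref{th:rich}).

\item We find the minimax exponent for predicting the richness of a larger sample from a truncated table (Theorem~\ref{th:obs}). The estimator of \citet{OSW} turns out to have the best exponent possible at its cutoff. No estimator with a logarithmic cutoff reaches the exponent of \citet{PW}.
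\end{itemize}

\section{Model and Estimator}

\subsection{Problem Statement}

A \emph{community} is a measure $\nu$ on $(0,\infty)$ with $\|\nu\|:=\int\lambda\,\ud\nu(\lambda)<\infty$. The intensities of its species form a Poisson process with mean measure $\nu$. When the total mass $|\nu|$ is finite, this is the usual Poisson mixture model, with a Poisson number of species of mean $N=|\nu|$.

Under a sampling \emph{effort} $s>0$, a species of intensity $\lambda$ is seen $\Poi(s\lambda)$ times. Writing $p_\lambda(x)=\e^{-\lambda}\lambda^x/x!$, the counts $n_1,n_2,\dots$ are therefore independent Poisson variables with
$$
\E_\nu n_x=\int p_{s\lambda}(x)\,\ud\nu(\lambda).
$$
The expected sample size is $s\|\nu\|$, and $D=\sum_{x\geq1}n_x$ species are observed. The table \emph{truncated at $\tau$} is $(n_1,\dots,n_\tau,D)$. The value $\tau=\infty$ denotes the whole table.

The asymptotic parameter is a scale $n\to\infty$ for $\|\nu\|$, and $L=\log n$ throughout. A \emph{design} $\De=(s,\tau)$ consists of a fixed effort $s$ and a sequence of cutoffs $\tau=\tau_n$ such that $\tau/L\to c\in(0,\infty]$.

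\subsection{Rare and Abundant Species}

We separate the two kinds of species by their intensities. Fix a sequence $0<a=a_n=o(\log n)$, for instance a constant, and write
$$
\nu=\rho+\alpha,\qquad \rho \text{ carried by }(0,a),\quad \alpha\text{ carried by }[a,\infty).
$$
An abundant species can thus produce any count, including zero.

\begin{df}
A \emph{problem} consists of a nonempty set $\mathcal R$ of rare parts $\rho$, all with $\|\rho\|\le n$, and of a target
$$
T(\rho+\alpha)=T_0(\rho)+b_0|\alpha|,
$$
where $T_0:\mathcal R\to\R$ is any function and $b_0\in\R$. For $B\geq0$, the model $\mathcal P(B)$ is the set of all $\rho+\alpha$ with $\rho\in\mathcal R$ and $\|\alpha\|\le B$. The minimax error of a design is
$$
\risk_{\De}(B)=\inf\Big\{r:\ \text{some }\hat T\text{ satisfies }\sup_{\nu\in\mathcal P(B)}\po_\nu\big(|\hat T-T(\nu)|>r\big)\le\tfrac14\Big\},
$$
where $\hat T$ is a function of the truncated table observed under $\De$.
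\end{df}

The problem may depend on $n$, and $\mathcal R$ may be parametric or not. Possible targets include the number of species $N$, the number of species below a given intensity, a diversity index of the rare species, and any parameter of $\mathcal R$.

\subsection{The Estimator}

Say that a community $\nu$ \emph{fits} the truncated table if
\begin{equation}\label{eq:fit}
|D-\E_\nu D|\le L\sqrt n\qquad\text{and}\qquad |n_x-\E_\nu n_x|\le L\sqrt n\quad(1\le x\le\tau).
\end{equation}
If $\|\nu\|\le2n$, the variances of these statistics sum to at most $4sn$. By Chebyshev's inequality, the true community then fits with probability at least $1-4s/L^2$.

Let $\hat I$ be the smallest closed interval containing $T(\nu)$ for all $\nu\in\mathcal P(B)$ that fit. It is a confidence interval for the target. The estimator $\hat T$ is its midpoint, or $0$ if $\hat I$ is empty or unbounded.

\subsection{Relationship to Other Estimators}

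Taking the range of a functional over the mixtures that agree with the low counts is an old idea, found in \citet{Harris} and \citet{ET}. \citet{ML} use a related envelope for lower confidence limits. What is new here is the analysis. Although $\hat T$ is a Poisson mixture fit, its accuracy is certified by linear statistics that never have to be computed. For the number of species, the certificate is built from the scaling limit of the Chebyshev polynomials of \citet{WY}.

The duality between linear statistics and indistinguishable pairs of models goes back to \citet{DL} and \citet{JN}, and was applied to species problems by \citet{PW}. Laguerre polynomials have been used for Poisson mixtures by \citet{CG} and \citet{PW}. Our treatment of weighted polynomials follows the methods of \citet{ST}.

\subsection{The Efficiency of a Cutoff}

Let $c_0=1/\log9$. For $0<u_0<u_1\le u_2$, put
$$
R(z)=\sqrt{(z-u_0)(z-u_1)(z-u_2)/z},
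$$
with the branch that is analytic off $[0,u_0]\cup[u_1,u_2]$ and satisfies $R(z)\sim z$ at infinity. Consider the equations
\begin{align}
\int_0^{u_0}\frac{\ud t}{|R(t)|}&=\pi,\label{eq:e1}\\
u_0+\frac1\pi\int_{u_0}^{u_1}\!\!\int_0^{u_0}\frac{|R(u)|}{|R(t)|}\,\frac{\ud t\,\ud u}{u-t}&=1,\label{eq:e2}\\
\frac{u_0+u_1+u_2}{4}-\frac1{2\pi}\int_0^{u_0}\frac{t\,\ud t}{|R(t)|}&=c.\label{eq:e3}
\end{align}

\begin{df}
The \emph{efficiency of truncation} is
$$
\eff(c)=\begin{cases}2c&\text{if }0<c\le c_0,\\ u_0\text{ from \eqref{eq:e1}--\eqref{eq:e3}}&\text{if }c_0<c<\infty,\\ 1&\text{if }c=\infty.\end{cases}
$$
For finite $c$ and $u\ge0$ we also set $G_c(u)=\int_0^u\Re h(t+i0)\,\ud t$, where
\begin{equation}\label{eq:h}
h(z)=1-\sqrt{1-2c/z}\quad(c\le c_0),\qquad
h(z)=\frac12-\frac{R(z)}{2\pi}\int_0^{u_0}\frac{\ud t}{|R(t)|(z-t)}\quad(c>c_0).
\end{equation}
\end{df}

\begin{prop}\label{pr:eff}
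For every $c\in(c_0,\infty)$, Equations \eqref{eq:e1}--\eqref{eq:e3} have exactly one solution. The function $\eff$ is nondecreasing, it is smaller than $1$ for finite $c$, and
$$
1-\eff(c)\sim8\,\e^{-2-2\pi\sqrt c}\qquad(c\to\infty).
$$
The function $G_c$ is concave and lies below $W(u)=\min\{u,(1+u)/2\}$. Moreover $G_c(u)=u$ if and only if $u\le\eff(c)$.
\end{prop}

\section{Analysis of the Estimator}

\subsection{Exchanging Cutoff for Effort}

The main result says that designs are ranked, for all problems simultaneously, by the single number $s\,\eff(c)$.

\begin{theo}\label{th:main}
Let $\De_1=(s_1,\tau_1)$ and $\De_2=(s_2,\tau_2)$ be designs such that
\begin{equation}\label{eq:order}
s_1\,\eff(c_1)>s_2\,\eff(c_2).
\end{equation}
There exist $\delta>0$ and $n_0$, depending only on the designs and on $(a_n)$, such that for all $n\ge n_0$, every problem and every $B\in[0,n]$,
$$
\risk_{\De_1}(B)\le\risk_{\De_2}(B+n^{1-\delta}).
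$$
More precisely, the interval $\hat I$ computed under $\De_1$ has half-length at most the right-hand side, and it contains the target with probability at least $1-4s_1/L^2$.
\end{theo}

Applying the theorem in both directions shows that, if $s^-<\eff(c)<s^+$, then for some $\delta>0$, all large $n$ and every problem,
\begin{equation}\label{eq:sandwich}
\risk_{(s^+,\infty)}(n-n^{1-\delta})\ \le\ \risk_{(1,\tau)}(n)\ \le\ \risk_{(s^-,\infty)}(n+n^{1-\delta}).
\end{equation}
Truncating at $c\log n$ thus amounts to keeping a fraction $\eff(c)$ of the sampled individuals. Theorem~\ref{th:rich} below shows that no other number has property \eqref{eq:sandwich}.

This gives a rule for choosing $\tau$. Below $\frac12\log_3n$, halving the cutoff costs as much as halving the sample. At $\frac12\log_3n$ the efficiency is already $1/\log3\approx0.91$. Full efficiency holds exactly when $\tau/\log n\to\infty$. The result is asymptotic, but it suggests why $\tau=10$ has served well, since $10\geq\frac12\log_3n$ for all $n\le3^{20}\approx3.5\times10^9$.

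\subsection{Transferring Linear Statistics}

For a real sequence $\phi=(\phi(x))_{x\ge0}$ of polynomial growth, let $g_\phi(\lambda)=\sum_x\phi(x)p_\lambda(x)$. The key step is that a statistic which is insensitive to the abundant species under $\De_2$ can be imitated under $\De_1$. The imitation has less noise and, up to a negligible term, is no more sensitive to the abundant species.

\begin{prop}\label{pr:transfer}
Assume \eqref{eq:order} and fix an integer $d\geq0$. There are $\delta,C>0$ such that the following holds for large $n$. Let $\phi$ be constant on $\{x>\tau_2\}$, put $g(\lambda)=g_\phi(s_2\lambda)$, and suppose that
$$
|\phi(x)|\le\sqrt n\,(1+x)^d\quad(x\ge0),\qquad |g(\lambda)|\le(1+\lambda)^d\quad(\lambda\ge a).
$$
Then there is a sequence $\tilde\phi$, vanishing for $x>\min\{\tau_1,CL\}$, such that
$$
\max_x|\tilde\phi(x)|\le n^{1/2-\delta},\qquad |g_{\tilde\phi}(s_1\lambda)-\chi(\lambda)g(\lambda)|\le n^{-\delta}\lambda\quad(\lambda\ge0).
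$$
Here $\chi$ takes values in $[0,1]$, equals $1$ on $[0,a]$, and vanishes beyond $CL$.
\end{prop}

The idea is as follows. The Hankel transform sends $g_\phi$ to $\e^{-u}Q(u)$, where $Q$ is a polynomial of degree at most $\tau$ if $\phi$ vanishes beyond $\tau$. A bounded bias requires roughly $|Q(u)|\le\e^{u}$. A bounded noise requires roughly $|Q(u)|\le\e^{(L+u)/2}$. The bias constraint is the active one for $u\le L$, so the whole table resolves the frequencies up to $L$. A polynomial of degree $cL$, however, cannot follow the corner where the two constraints meet. It must leave the first one at $u=\eff(c)L$. Since frequencies scale linearly with effort, a design resolves the frequencies up to $s\,\eff(c)L$.

\section{Two Applications}

Both applications are stated for effort $1$. The minimax error is defined as before, over the indicated class of communities.

\subsection{Number of Species}

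Fix an integer $k$ and a compact set $\varTheta\subset(0,\infty)$. Let $\mathcal F$ be any nonempty family of measures $\varrho$ with $\|\varrho\|\le n$, each a nonnegative combination of at most $k$ components. A component is a point mass at some $\theta\in\varTheta$, or a Gamma density $\lambda^{r-1}\e^{-\xi\lambda}$ with $r,\xi\in\varTheta$. This covers the Poisson, finite Poisson mixture and negative binomial examples of \citet{KOG}. Set
$$
\mathcal M_a=\{\varrho+\alpha:\ \varrho\in\mathcal F,\ \alpha\text{ carried by }[a,\infty),\ \|\alpha\|\le n\}.
$$
These models decrease as $a$ grows. Let $\hat a$ be the largest multiple of $1/L$ in $(0,L]$ for which some member of $\mathcal M_{\hat a}$ fits. Let $\hat N$ be the total mass of any such member, or $0$ if there is none.

\begin{theo}\label{th:rich}
Fix $a>0$ and let $\tau/\log n\to c\in(0,\infty]$. The minimax error for $N=|\nu|$ over $\mathcal M_a$, given the table truncated at $\tau$, is
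$$
n\exp\Big\{-(2+o(1))\sqrt{a\,\eff(c)\log n}\Big\}.
$$
The estimator $\hat N$, which does not use $a$, attains this error for every $a>0$.
\end{theo}

Without a rare component and without truncation, \citet{WY} showed that the exponent has order $\sqrt{a\log n}$. Theorem~\ref{th:rich} gives its exact dependence on the cutoff, and shows that an unknown parametric rare component does not change it. It also shows that the root-$N$ accuracy obtained by \citet{KOG} does not survive when the abundant counts are Poisson with intensities above a fixed level.

\subsection{Observational Richness}

Now let the target be the expected number of species in a sample $\gamma$ times larger,
$$
\E^\gamma[D]=\int(1-\e^{-\gamma\lambda})\,\ud\nu(\lambda),
$$
over all communities with $\|\nu\|\le n$. This target depends on intensities of order $\log n$, so Theorem~\ref{th:main} does not apply to it. It is governed by the same function $G_c$.

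\begin{theo}\label{th:obs}
Fix $\gamma>2$ and let $\tau/\log n\to c\in(0,\infty)$. The minimax error for $\E^\gamma[D]$, given the table truncated at $\tau$, is $n^{1-\kappa(c,\gamma)+o(1)}$, where
$$
\kappa(c,\gamma)=\max_{u\ge0}\big\{G_c(u)-(1-1/\gamma)u\big\}.
$$
For $c\le c_0$ one has $\kappa(c,\gamma)=c\log\frac{\gamma+1}{\gamma-1}$. For every $c$ one has $\eff(c)/\gamma\le\kappa(c,\gamma)<1/\gamma$.
\end{theo}

The estimator of \citet{OSW} has $c=c_0$ and exponent $\frac12\log_3\frac{\gamma+1}{\gamma-1}$, which is exactly $\kappa(c_0,\gamma)$. For the whole table the optimal exponent is $1/\gamma$ \citep{PW}. A recent preprint attains it by nonparametric maximum likelihood.\footnote{\emph{Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models}, arXiv:2612.29396 (2026).} By Theorem~\ref{th:obs}, the gap between these two exponents is entirely due to truncation.

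\section{Conclusion}

Truncation can be justified without assuming a true threshold on the counts. Its cost is a definite fraction of the sampling effort, common to all questions about the rare species, and this fraction is small once $\tau$ reaches $\frac12\log_3n$.

The results are asymptotic, they are worst-case over the abundant species, and they assume Poisson sampling. It would be useful to have a finite-sample version of the efficiency curve, and its analogue for samples of fixed size and for incidence data.

\appendix

\section{Proofs}

The positive constants $C$ and $\delta$ may change from line to line. They do not depend on $n$, on $\phi$ or on the problem, and the $o(1)$ terms are uniform in the same sense. We take $n$ large throughout. For $Y\sim\Poi(m)$ we use the Chernoff bound $\exp\{-(\sqrt m-\sqrt j)^2\}$, valid for $\po(Y\le j)$ if $j\le m$ and for $\po(Y\ge j)$ if $j\ge m$.

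\subsection{Proof of Proposition~\ref{pr:eff}}\label{sec:eff}

We first show that $h$ is the Cauchy transform $\int(z-t)^{-1}\ud\mu(t)$ of a positive measure $\mu$ of mass $c$. This measure has compact support in $[0,\infty)$ and a density that is $O(t^{-1/2})$. Then
$$
G(z)=\int\log|1-z/t|\,\ud\mu(t)
$$
is continuous on $\C$ and extends $G_c$. We also show that $G$ is concave on $[0,\infty)$, that $G\le W$ there, and that $G=W$ on the support of $\mu$. Note that a Cauchy transform decreases strictly on each real interval outside the support.

\paragraph{The case $c\le c_0$.}
Here $\mu$ has density $\pi^{-1}\sqrt{(2c-t)/t}$ on $(0,2c)$. Thus $G$ is concave, and $G(u)=u$ exactly on $[0,2c]$. The equation $G'(u)=1-y$ has the solution $u=2c/(1-y^2)$. Hence, for $0<\beta\le1$,
\begin{equation}\label{eq:legendre}
\max_{u\geq0}\{G(u)-\beta u\}=\int_0^{1-\beta}\frac{2c\,\ud y}{1-y^2}=c\log\frac{2-\beta}{\beta}.
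\end{equation}
At $\beta=1/2$ this is $c\log3\le1/2$. So $G\le W$, with equality on $[0,2c]$.

\paragraph{The case $c>c_0$.}
Take any solution of \eqref{eq:e1}--\eqref{eq:e3}, and put $k(t)=\{(u_1-t)(u_2-t)\}^{-1/2}$. We use the identity
\begin{equation}\label{eq:arcsine}
\frac1\pi\int_0^{u_0}\sqrt{\frac t{u_0-t}}\,\frac{\ud t}{z-t}=\sqrt{\frac z{z-u_0}}-1 .
\end{equation}
Near $[0,u_0]$ we have $R(z)=-\sqrt{1-u_0/z}\,/k(z)$, and therefore
\begin{equation}\label{eq:hlocal}
h(z)=1-\frac12\sqrt{1-\frac{u_0}z}\left(1+\frac1{\pi k(z)}\int_0^{u_0}\sqrt{\frac t{u_0-t}}\,\frac{k(z)-k(t)}{z-t}\,\ud t\right).
\end{equation}
The bracket is analytic near $[0,u_0]$. It is positive on this interval because $k$ is increasing. So the boundary values of $h$ from above have real part $1$ and negative imaginary part on $(0,u_0)$. On $(u_1,u_2)$ we have $R=i|R|$, so they have real part $1/2$ and negative imaginary part.

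Equations \eqref{eq:e1} and \eqref{eq:e3} give $h(z)=c/z+O(z^{-2})$ at infinity. By Cauchy's formula, $h$ is the transform of $\ud\mu=-\pi^{-1}\Im h(t+i0)\,\ud t$, a positive measure of mass $c$ on the two intervals.

The derivative $G'$ is continuous on $(0,\infty)$. It equals $1$ up to $u_0$, decreases strictly on $(u_0,u_1)$, equals $1/2$ on $[u_1,u_2]$, and decreases afterwards. On $(u_0,u_1)$ we have $R=-|R|$, so the left side of \eqref{eq:e2} is
$$
u_0+\int_{u_0}^{u_1}(2h-1)=2G(u_1)-u_1 .
$$
Hence $G(u)=u$ exactly on $[0,u_0]$, and $G(u)=(1+u)/2$ on $[u_1,u_2]$. Concavity gives $G\le W$. Also $u_0<1$ by \eqref{eq:e2}.

\paragraph{Existence.}
Under a common dilation of $u_0,u_1,u_2$, the left side of \eqref{eq:e1} is invariant, while those of \eqref{eq:e2} and \eqref{eq:e3} are homogeneous of degree one. Start from $u_0=1$ and $u_1=1+\epsilon$, with $0<\epsilon\le1/3$. The integral in \eqref{eq:e1} decreases continuously and strictly to $0$ as $u_2\to\infty$. By \eqref{eq:arcsine}, its value at $u_2=u_1$ is $\pi(\sqrt{1+1/\epsilon}-1)\ge\pi$. Thus \eqref{eq:e1} determines $u_2$ as a continuous function of $\epsilon$.

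Let $\Lambda\in[1,1+\epsilon]$ be the resulting left side of \eqref{eq:e2}, and divide the three points by $\Lambda$. We obtain a solution whose first point is $1/\Lambda$, for a value
$$
c(\epsilon)=\frac{u_2}{4\Lambda}+O(1)
$$
that is continuous in $\epsilon$. At $\epsilon=1/3$ we have $u_1=u_2$, and the bracket in \eqref{eq:hlocal} equals $2$. Then $h$ has the first form in \eqref{eq:h}, and \eqref{eq:legendre} gives $c(1/3)=c_0$. As $\epsilon\to0$,
\begin{align*}
I(\epsilon):=\int_0^1\frac{\sqrt t\,\ud t}{\sqrt{(1-t)(1+\epsilon-t)}}&=\log\frac4\epsilon-\int_0^1\frac{\ud t}{1+\sqrt t}+o(1)\\
&=\log\frac{16}\epsilon-2+o(1).
\end{align*}
Equation \eqref{eq:e1} gives $\pi\sqrt{u_2-1}\le I(\epsilon)\le\pi\sqrt{u_2}$. Consequently
\begin{equation}\label{eq:ceps}
2\pi\sqrt{c(\epsilon)}=\log(16/\epsilon)-2+o(1).
\end{equation}
In particular $c(\epsilon)\to\infty$, so every $c>c_0$ is attained.

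\paragraph{Asymptotics.}
Before the rescaling, substitute $t=1-\epsilon v$ in \eqref{eq:h}. For $0<y<1$, dominated convergence gives
$$
2h(1+\epsilon y)-1\ \longrightarrow\ \frac{\sqrt{y(1-y)}}\pi\int_0^\infty\frac{\ud v}{(y+v)\sqrt{v(1+v)}}=\frac2\pi\arccos\sqrt y .
$$
The left side lies in $[0,1]$, and the limit has integral $1/2$ over $(0,1)$. So $\Lambda=1+\epsilon/2+o(\epsilon)$. Together with \eqref{eq:ceps}, this gives $1-1/\Lambda\sim8\e^{-2-2\pi\sqrt c}$.

\medskip
Uniqueness and monotonicity follow from the next lemma, which holds for each function $G$ constructed above.

\begin{lem}\label{le:poly}
\begin{itemize}
\item[$(i)$] If a polynomial $P$ has degree at most $c\ell$ and satisfies $|P(u)|\le\min\{\e^u,\e^{(\ell+u)/2}\}$ for $u\ge0$, then $|P(z)|\le\e^{\ell G(z/\ell)}$ on $\C$.
\item[$(ii)$] There are polynomials $P_\ell$, nonnegative on $\R$ and satisfying the hypotheses of $(i)$, such that $\ell^{-1}\log|P_\ell(\ell z)|\to G(z)$ as $\ell\to\infty$, locally uniformly off the support of $\mu$.
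\end{itemize}
\end{lem}

\paragraph{Proof}
The function $\log|P(\ell z)|-\ell G(z)$ is subharmonic off the support, bounded above near infinity, and nonpositive on the support. The maximum principle gives $(i)$.

For $(ii)$, choose $\lfloor c\ell/2\rfloor$ points $t_j$ in the support whose empirical distribution tends to $\mu/c$. Put $P_\ell(\ell z)=\e^{-\ell\int\log t\,\ud\mu}\prod_j(z-t_j)^2$. The stated convergence holds. For real $u$ and $\eta>0$ we have $P_\ell(\ell u)\le|P_\ell(\ell u+i\ell\eta)|$. By continuity of $G$, it follows that $P_\ell(\ell u)\le\e^{\ell G(u)+o(\ell)}$ uniformly on the support. Multiplying $P_\ell$ by a factor $\e^{-o(\ell)}$ removes the error term. The maximum principle extends the bound to $\C$, and $G\le W$ on $[0,\infty)$. \cqfd

\medskip
Let $G$ and $\tilde G$ correspond to $c\le\tilde c$. Applying $(i)$ for $\tilde G$ to the polynomials of $(ii)$ for $G$ gives $G\le\tilde G$. When $c=\tilde c$, this shows that $G$ is unique, and hence so are $\mu$ and the three points. When $c<\tilde c$, it shows that $\eff(c)\le\eff(\tilde c)$. \cqfd

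\subsection{Auxiliary results}

Let $\Ha f(u)=\int_0^\infty J_0(2\sqrt{u\lambda})f(\lambda)\,\ud\lambda$ be the Hankel transform. Let $\La_x$ be the Laguerre polynomials, which are orthonormal for the weight $\e^{-u}$. We use the following classical facts \citep{Sz}.

The transform $\Ha$ exchanges $p_\lambda(x)$ with $\e^{-u}\La_x(u)$, and $\e^{-\gamma\lambda}$ with $\gamma^{-1}\e^{-u/\gamma}$. For $u\ge0$ we have $|\La_x(u)|\le\e^{u/2}$, and $\La_x'=-\sum_{j<x}\La_j$. The function $y\mapsto J_0(2\sqrt y)=\sum_j(-y)^j/j!^2$ and its derivative are bounded by $1$ in absolute value on $[0,\infty)$. Thus, for summable $\phi$,
\begin{equation}\label{eq:dict}
\Ha g_\phi=\e^{-u}Q,\qquad Q=\sum_x\phi(x)\La_x,\qquad |Q(u)|\le\e^{u/2}\sum_x|\phi(x)|.
\end{equation}
Conversely, every polynomial $Q$ arises from a sequence $\phi$ that vanishes beyond $\deg Q$, and
\begin{equation}\label{eq:coef}
|\phi(x)|\le\int_0^\infty|Q(u)|\,\e^{-u/2}\,\ud u .
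\end{equation}
For the functions $f$ met below, inversion holds term by term and gives
\begin{equation}\label{eq:inv}
|f(0)|\le\int_0^\infty|\Ha f|\,\ud u,\qquad|f(\lambda)-f(0)|\le\lambda\int_0^\infty u\,|\Ha f|\,\ud u .
\end{equation}
Finally, suppose that $\deg Q\le cL$ and $|Q|\le n^2$ on $[0,L]$. By the extremal property of Chebyshev polynomials, there is $K=K(c)\ge1$ such that
\begin{equation}\label{eq:tail}
|Q(u)|\le n^2(4u/L)^{cL}\le\e^{u/4}\qquad(u\ge KL).
\end{equation}

\begin{lem}\label{le:filter}
Fix $c<\infty$ and $\beta\in(1/2,1)$, and let $\kappa=\max_{u\geq0}\{G_c(u)-\beta u\}$. Then $\kappa\ge(1-\beta)\,\eff(c)$. As $\ell\to\infty$, there are polynomials $Q$ of degree at most $c\ell$ such that, uniformly in $u\ge0$,
$$
0\le\e^{\beta u}-Q(u)\le\e^{u-\kappa\ell+o(\ell)},\qquad0\le Q(u)\le\e^{(\ell+u)/2-\kappa\ell+o(\ell)}.
$$
\end{lem}

\paragraph{Proof}
The bound on $\kappa$ follows by taking $u=\eff(c)$. With $P_\ell$ from Lemma~\ref{le:poly}, put
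$$
Z=\int_0^\infty\e^{-\beta v}P_\ell(v)\,\ud v,\qquad Q(u)=\frac{\e^{\beta u}}Z\int_u^\infty\e^{-\beta v}P_\ell(v)\,\ud v .
$$
Then $Q$ is a polynomial of the same degree as $P_\ell$, and $0\le Q\le\e^{\beta u}$. At the maximizer defining $\kappa$ we have $G_c'=\beta$, so this point lies off the support of $\mu$. Hence $Z\ge\e^{\kappa\ell-o(\ell)}$. The two bounds on $P_\ell$ give
$$
\e^{\beta u}-Q(u)\le\frac{\e^u}{(1-\beta)Z},\qquad Q(u)\le\frac{\e^{(\ell+u)/2}}{(\beta-1/2)Z}.
$$
\cqfd

\begin{lem}\label{le:growth}
Let $0<b\le L/4$. Suppose that $|\phi(x)|\le\sqrt n(1+x)^d$ for all $x$, and that $|g_\phi(\lambda)|\le(1+\lambda)^d$ for $\lambda\ge b$. Then $|g_\phi|\le CL^d\e^{2\sqrt{bL}}$ on $[0,b]$.
\end{lem}

\paragraph{Proof}
For complex $\lambda$ we have $|g_\phi(\lambda)|\le C\sqrt n(1+|\lambda|)^d\e^{|\lambda|-\Re\lambda}$. If $\lambda=b+L\zeta^2/4$, then $|\lambda|-\Re\lambda\le L(\Im\zeta)^2/2$. Therefore
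$$
g_\phi(b+L\zeta^2/4)\,\e^{iL\zeta}(\zeta+i)^{-2d}
$$
is bounded and analytic in the strip $0\le\Im\zeta\le1$. Its modulus is at most $CL^d$ on both edges, and hence in the whole strip. Take $\zeta=it$ with $0\le t\le2\sqrt{b/L}$. \cqfd

\subsection{Proof of Proposition~\ref{pr:transfer}}

After rescaling $\lambda$, and dividing $\phi$ by a constant, we may assume $s_1=1$. Write $s=s_2$. If $c_1=\infty$, lower $\tau_1$ so that $c_1$ is finite and \eqref{eq:order} still holds. Let $K=K(c_1)$ be as in \eqref{eq:tail}. Choose $\omega$, then $\eta>0$, then $\beta\in(1/2,1)$, so that
\begin{equation}\label{eq:choices}
s\,\eff(c_2)<\omega<\beta(1-\eta)\,\eff(c_1),\qquad K(1/\beta-1)<\eta/2 .
\end{equation}
Finally choose $\epsilon\in(0,c_2)$ so small that
\begin{equation}\label{eq:eps}
(s+\epsilon)(1+\epsilon)\,\eff(c_2)<\omega,\qquad20\sqrt{K\epsilon}<c_1\eta/2 .
\end{equation}

\paragraph{Step 1: localization.}
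Since $a=o(L)$, Lemma~\ref{le:growth} gives $|g(\lambda)|\le n^{o(1)}(1+\lambda)^d$ on all of $[0,\infty)$. Put
$$
j=\lfloor\epsilon^2L\rfloor,\qquad w(\lambda)=\po(\Poi(\epsilon\lambda)\le j),\qquad f=wg .
$$
For $\lambda\ge4\epsilon L$ we have $w(\lambda)\le\e^{-\epsilon\lambda/4}$. For $\lambda\le a$ we have
$$
1-w(\lambda)\le\epsilon\lambda\,\po(\Poi(\epsilon\lambda)\ge j)\le\epsilon\lambda\e^{-j/4}.
$$
Let $\chi$ equal $1$ on $[0,a]$, $w$ on $(a,4\epsilon L]$, and $0$ beyond. Then
\begin{equation}\label{eq:local}
|f-\chi g|\le n^{-\delta}\lambda,\qquad\int_{4\epsilon L}^\infty|f|\le n^{-\delta},\qquad|\Ha f|\le\int_0^\infty|f|\le n^{o(1)}.
\end{equation}

\paragraph{Step 2: $f$ has no frequencies above $\omega L$.}
We claim that
\begin{equation}\label{eq:band}
\int_{\omega L}^\infty(1+u)|\Ha f(u)|\,\ud u\le n^{-\delta}.
\end{equation}
Let $Y_x$ be binomial with parameters $x$ and $\epsilon/(s+\epsilon)$, and set
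$$
\phi^*(x)=\E\big[\phi(x-Y_x)\ind\{Y_x\le j\}\big].
$$
By Poisson splitting, $f(\lambda)=g_{\phi^*}((s+\epsilon)\lambda)$. The binomial Chernoff bound gives $\sum_x|\phi^*(x)|\le\sqrt nL^C$. By \eqref{eq:dict},
$$
|\Ha f(u)|\le\sqrt nL^C\e^{-u/(2s+2\epsilon)}.
$$
If $c_2=\infty$, then $s+\epsilon<\omega$, and \eqref{eq:band} follows.

Suppose now that $c_2<\infty$. Write $\phi=b+\phi_0$, where $b$ is a constant and $\phi_0$ vanishes beyond $\tau_2$. Then $|\phi_0|\le\sqrt nL^C$. At $\lambda$ equal to a large multiple of $L$ we have $|g_{\phi_0}(s\lambda)|\le1$, so $|b|\le L^C$. Decompose
$$
f=bw+f_0,\qquad f_0(\lambda)=g_{\phi_0^*}((s+\epsilon)\lambda).
$$
By \eqref{eq:dict}, $|\Ha w(u)|\le\epsilon^{-1}(j+1)\e^{-u/(2\epsilon)}$. So the term $bw$ satisfies \eqref{eq:band}.

For the term $f_0$, let $Q_0=\sum_x\phi_0^*(x)\La_x$. Its degree is at most $\tau_2+j\le c_2\ell$, where $\ell=(1+\epsilon)L$. Since $\int|f_0|\le n^{o(1)}$, Equation \eqref{eq:dict} gives
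$$
|Q_0(u)|\le n^{o(1)}\min\{\e^u,\e^{(\ell+u)/2}\}.
$$
By Lemma~\ref{le:poly}, $\e^{-u}|Q_0(u)|\le n^{o(1)}\exp\{\ell G_{c_2}(u/\ell)-u\}$. The ratio $G_{c_2}(v)/v$ is nonincreasing, and it is smaller than $1$ for $v>\eff(c_2)$. By \eqref{eq:eps}, the last bound is therefore at most $n^{o(1)}\e^{-\delta u}$ for $u\ge\omega L/(s+\epsilon)$. Rescaling by $s+\epsilon$ proves \eqref{eq:band}.

\paragraph{Step 3: $\Ha f$ is nearly a polynomial of small degree.}
Let $J=\lceil20\sqrt{K\epsilon}\,L\rceil$. For $u\le KL$, $\lambda\le4\epsilon L$ and $i\ge J$,
$$
(u\lambda)^i/i!^2\le(\e^2u\lambda/J^2)^i\le10^{-i}.
$$
In the integral defining $\Ha f$, keep only $\lambda\le4\epsilon L$ and only the terms $i\le J$ of the Bessel series. By \eqref{eq:local}, this gives a polynomial $P$ of degree at most $J$ such that
\begin{equation}\label{eq:taylor}
|P-\Ha f|\le n^{-\delta}\quad\text{and}\quad|P|\le n^{o(1)}\qquad\text{on }[0,KL].
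\end{equation}

\paragraph{Step 4: synthesis.}
Take $Q$ from Lemma~\ref{le:filter}, with $c=c_1$ and $\ell=(1-\eta)L$. Let $F(u)=\e^{-u}Q(u/\beta)$, so that $0\le F\le1$. By \eqref{eq:choices},
\begin{align}
1-F(u)&\le\exp\big\{(1-\beta)\big(u/\beta-\eff(c_1)\ell\big)+o(L)\big\}\le n^{-\delta}&&(u\le\omega L),\label{eq:pass}\\
\e^{-u/2}Q(u/\beta)&\le n^{1/2-\eta/4+o(1)}&&(u\le KL).\label{eq:noise}
\end{align}
Define $\tilde\phi$ by
$$
\tilde Q(u):=Q(u/\beta)P(u)=\sum_x\tilde\phi(x)\La_x(u).
$$
By \eqref{eq:eps}, the degree of $\tilde Q$ is at most $c_1(1-\eta/2)L\le\tau_1$. Also $|\tilde Q|\le n^{1+o(1)}$ on $[0,L]$, so \eqref{eq:tail} applies to it. Equations \eqref{eq:coef}, \eqref{eq:taylor} and \eqref{eq:noise} then give $|\tilde\phi|\le n^{1/2-\delta}$.

Let $\Delta=g_{\tilde\phi}-f$, so that $\Ha\Delta=FP-\Ha f$. On $[0,KL]$ we have
$$
|\Ha\Delta|\le|P-\Ha f|+(1-F)|\Ha f|,
$$
and beyond $KL$ we have $|\Ha\Delta|\le\e^{-3u/4}+|\Ha f|$. Equations \eqref{eq:local}--\eqref{eq:pass} therefore give $\int(1+u)|\Ha\Delta|\le n^{-\delta}$. By \eqref{eq:inv}, $|\Delta(0)|\le n^{-\delta}$ and $|\Delta(\lambda)-\Delta(0)|\le n^{-\delta}\lambda$.

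Finally, subtract $\Delta(0)$ from $\tilde\phi(0)$. This replaces $\Delta$ by $\Delta-\Delta(0)\e^{-\lambda}$, which is at most $2n^{-\delta}\lambda$ in absolute value. The first bound in \eqref{eq:local} completes the proof. \cqfd

\medskip
We record a consequence. Let $\nu$ and $\nu'$ fit the same table under $\De_1$, with $\|\nu\|,\|\nu'\|\le2n$. For $g$ as in Proposition~\ref{pr:transfer}, we have $\tilde\phi(0)=g(0)$ and
$$
\int\big(g_{\tilde\phi}(s_1\lambda)-g(0)\big)\,\ud\nu=\sum_{x\ge1}\tilde\phi(x)\,\E_\nu n_x-\tilde\phi(0)\,\E_\nu D .
$$
By \eqref{eq:fit}, the right side changes by at most $CL^2n^{1-\delta}$ when $\nu$ is replaced by $\nu'$. Hence, for some $\delta_0>0$,
\begin{equation}\label{eq:key}
\Big|\int\big(\chi g-g(0)\big)\,\ud(\nu-\nu')\Big|\le n^{1-\delta_0}.
\end{equation}

\subsection{Indistinguishable communities}

Fix a design $(s,\tau)$. Call $\phi$ \emph{observable} if $\phi(0)=0$ and $\phi$ is constant beyond $\tau$. When $\tau=\infty$, we require instead that $\phi(0)=0$ and that $\phi$ has finite support. Put $\|\phi\|=\sup_{x\ge1}|\phi(x)|/x^2$. For a bounded function $f$, put
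$$
\osc(f)=\sup_{\lambda\ge a}\frac{f(\lambda)}\lambda-\inf_{\lambda\ge a}\frac{f(\lambda)}\lambda .
$$
Since $f(\lambda)/\lambda\to0$, the supremum is nonnegative and the infimum is nonpositive. In particular $|f(\lambda)|\le\lambda\,\osc(f)$ for $\lambda\ge a$.

\begin{lem}\label{le:dual}
Let $\psi$ be bounded and continuous on $[a,\infty)$, let $\rho,\rho'$ be rare parts, and let $\Delta\in\R$ and $B_1,B_0,\sigma>0$. Suppose that for every observable $\phi$ and every $b\in\R$, the function $g(\lambda)=g_\phi(s\lambda)$ satisfies
\begin{equation}\label{eq:dual}
\int g\,\ud(\rho-\rho')+b\Delta\le B_1\,\osc(g-b\psi)+\sigma\|\phi\| .
\end{equation}
Then there are abundant parts $\tilde\alpha,\tilde\alpha'$ with
$$
\|\tilde\alpha\|,\|\tilde\alpha'\|\le B_1+B_0,\qquad\int\psi\,\ud(\tilde\alpha-\tilde\alpha')=\Delta,
$$
such that the squared total variation distance between the laws of the truncated table under $\rho+\tilde\alpha$ and $\rho'+\tilde\alpha'$ is at most $C\e^{Ca}\sigma^2/B_0$.
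\end{lem}

\paragraph{Proof}
The truncated table is equivalent to independent Poisson counts in cells $x=1,\dots,\tau+1$, where the last cell pools all values above $\tau$. There is no pooled cell if $\tau=\infty$. Let $q_x(\lambda)$ be the probability that $\Poi(s\lambda)$ falls in cell $x$. Consider the vectors with coordinates
$$
y_0=\Delta-\int\psi\,\ud(\alpha-\alpha'),\qquad y_x=\int q_x\,\ud(\rho+\alpha-\rho'-\alpha')-z_x,
$$
where $\|\alpha\|,\|\alpha'\|\le B_1$ and $\sum_xx^2|z_x|\le\sigma$. They form a convex set. This set is compact in the product topology, because $\lambda\,\ud\alpha$ ranges over a weak-star compact set of measures on $[a,\infty)$, and $\psi/\lambda$ and $q_x/\lambda$ vanish at infinity.

If the set did not contain $0$, some finite linear combination $by_0+\sum_x\phi(x)y_x$ would have a positive minimum on it. That minimum is the left side of \eqref{eq:dual} minus its right side, a contradiction. So choose $\alpha,\alpha',z$ with $y=0$.

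Let $\bar a=\max\{a,1\}$. Obtain $\tilde\alpha$ and $\tilde\alpha'$ by adding to $\alpha$ and $\alpha'$ the measure $B_0\bar a\lambda^{-3}\ud\lambda$ on $[\bar a,\infty)$, whose norm is $B_0$. We have $p_{s\bar a+v}(x)\ge\e^{-s\bar a}p_v(x)$, and $v\mapsto p_v(x)$ is a probability density with mean $x+1$. By Jensen's inequality, the added measure contributes at least
$$
B_0s^2\e^{-s\bar a}(s\bar a+x+1)^{-3}
$$
to the means $m_x,m'_x$ of cell $x$. These means differ by $z_x$. The Hellinger bound for products of Poisson laws shows that the squared total variation distance is at most
$$
\sum_x\big(\sqrt{m_x}-\sqrt{m_x'}\big)^2\le\frac{C\e^{Ca}}{B_0}\sum_xx^3z_x^2\le\frac{C\e^{Ca}\sigma^2}{B_0}.
$$
\cqfd

\medskip
If two communities of a model are at total variation distance less than $1/2$, their targets differ by at most twice the minimax error. We apply this with $a$ bounded, $\rho=\rho'=0$, $B_1=B_0=n/4$ and $\sigma=\sqrt n/L$. Put
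$$
M(\phi)=\osc\big(g_\phi(s\,\cdot)-\psi\big)+n^{-1/2}\|\phi\| .
$$
By homogeneity, \eqref{eq:dual} holds with $\Delta=(n/L)\inf_\phi M(\phi)$. Hence the minimax error for $\int\psi\,\ud\alpha$, over abundant parts with $\|\alpha\|\le n/2$, is at least
\begin{equation}\label{eq:lower}
\frac n{2L}\,\inf_{\phi\text{ observable}}M(\phi).
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}

Let $\nu=\rho+\alpha$ and $\nu'=\rho'+\alpha'$ be members of $\mathcal P(B)$ that fit the same table under $\De_1$. We verify \eqref{eq:dual} for $\De_2$, with $\psi=1$ and $\Delta=|\alpha|-|\alpha'|$.

Let $\phi$ be observable under $\De_2$, and let $b\in\R$. Put $g=g_\phi(s_2\,\cdot)$, $f=g-b$ and
$$
M=\osc(f)+n^{-1/2}\|\phi\| .
$$
Then $|f(\lambda)|\le M\lambda$ for $\lambda\ge a$, and $|b|\le|g(a)|+Ma\le CM\sqrt nL^2$. If $M=0$, then $\phi$ and $b$ vanish and there is nothing to prove. Otherwise $(\phi-b)/(CML^2)$ satisfies the hypotheses of Proposition~\ref{pr:transfer} with $d=2$. Since $f(0)=-b$ and $\chi=1$ on $[0,a]$, Equation \eqref{eq:key} gives
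$$
\int g\,\ud(\rho-\rho')+b\Delta+\int\chi f\,\ud(\alpha-\alpha')\le CML^2n^{1-\delta_0}.
$$
Because $0\le\chi\le1$, the last integral is at least $-B\,\osc(f)$. Put $\delta=\delta_0/2$. For large $n$ we obtain
$$
\int g\,\ud(\rho-\rho')+b\Delta\le\big(B+\tfrac12n^{1-\delta}\big)\osc(f)+n^{1/2-\delta}\|\phi\| .
$$

Apply Lemma~\ref{le:dual} with $B_0=\frac12n^{1-\delta}$ and $\sigma=n^{1/2-\delta}$. It yields two members of $\mathcal P(B+n^{1-\delta})$ whose rare parts are $\rho$ and $\rho'$, and whose abundant masses differ by $\Delta$. Their targets therefore differ by exactly $T(\nu)-T(\nu')$. Their squared total variation distance under $\De_2$ is at most $n^{-\delta+o(1)}$. It follows that
$$
|T(\nu)-T(\nu')|\le2\,\risk_{\De_2}(B+n^{1-\delta}).
$$
This bounds the half-length of $\hat I$. It also bounds the error of $\hat T$ whenever the true community fits, an event of probability at least $1-4s_1/L^2$. \cqfd

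\subsection{Proof of Theorem~\ref{th:rich}}

\paragraph{Lower bound.}
A known $\varrho\in\mathcal F$ only adds independent noise to the table, so it suffices to treat $\varrho=0$. Fix $s>\eff(c)$. By Theorem~\ref{th:main}, the error is at least that of the design $(s,\infty)$ with $B=n/2$. We bound the latter by \eqref{eq:lower}, with $\psi=1$.

For observable $\phi$, apply Lemma~\ref{le:growth} with $b=sa$ and $d=2$ to the sequence $\phi-1$ divided by $C(M(\phi)+n^{-1/2})$. Since $g_{\phi-1}(0)=-1$, we get
$$
1\le C\big(M(\phi)+n^{-1/2}\big)L^2\e^{2\sqrt{saL}} .
$$
The error is thus at least $nL^{-C}\e^{-2\sqrt{saL}}$. Let $s\downarrow\eff(c)$.

\paragraph{Upper bound.}
Fix $0<\omega<s<\eff(c)$. Let $\nu=\varrho+\alpha$ and $\nu'=\varrho'+\alpha'$ be members of $\mathcal M_a$ that fit the same table. We show that
\begin{equation}\label{eq:diam}
\big||\nu|-|\nu'|\big|\le nL^C\e^{-2\sqrt{\omega aL}} .
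\end{equation}
To do so we construct a function that is large at $0$, small on $[a,\infty)$, and orthogonal to $\varrho$ and $\varrho'$.

Write $\Gamma_{r,\xi}(\lambda)=\lambda^{r-1}\e^{-\xi\lambda}$ and $A_{r,\xi}=\lambda\frac{\ud}{\ud\lambda}+r-\xi\lambda$. If $f$ is smooth, and $f$ and its derivatives have polynomial growth, integration by parts gives
$$
\int(A_{r,\xi}f)\,\Gamma_{r',\xi'}=\int f\,\big\{(r-r')\Gamma_{r',\xi'}-(\xi-\xi')\Gamma_{r'+1,\xi'}\big\}.
$$
After $j$ such operators have been moved onto $\Gamma_{r',\xi'}$, it has become a combination of the $\Gamma_{r'+i,\xi'}$ with $0\le i\le j$. The further operators $A_{r'+i,\xi'}$, $0\le i\le j$, then send it to zero.

Treat the Gamma components of $\varrho$ and $\varrho'$ in turn in this way. The result is a product $A$ of $J\le4^k$ operators such that $Af$ always integrates to zero against each of these components. The parameters of the operators stay in a fixed compact subset of $(0,\infty)$. Since $(A_{r,\xi}f)(0)=rf(0)$, we have $|(Af)(0)|\ge|f(0)|/C$. Define
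$$
g=A\Big[\cosh\big(2\sqrt{\omega L(a-\lambda)}\big)\prod_\theta(1-\lambda/\theta)^{J+1}\Big],
$$
where $\theta$ runs over the atoms of $\varrho$ and $\varrho'$. This entire function vanishes at each of these atoms, so
$$
\int g\,\ud\varrho=\int g\,\ud\varrho'=0,\qquad|g(0)|\ge\e^{2\sqrt{\omega aL}}/C .
$$

The identity $2(\Im\sqrt z)^2=|z|-\Re z$ implies $|\Im\sqrt{z+z'}|\le|\Im\sqrt z|+\sqrt{|z'|}$. Cauchy's estimate on discs of radius $1/L$ therefore gives, for some fixed $d$,
$$
|g(\lambda)|\le L^C(1+|\lambda|)^d\exp\big(2\sqrt{\omega L}\,|\Im\sqrt{\lambda-a}|\big)\qquad(\lambda\in\C).
$$
Write $\e^zg(z/s)=\sum_x\phi(x)z^x/x!$, so that $g=g_\phi(s\,\cdot)$. Cauchy's estimate on the circle $|z|=x$, with $y=|\Im\sqrt z|$, yields
$$
|\phi(x)|\le n^{o(1)}(1+x)^{d+1}\max_{y\ge0}\e^{2y\sqrt{\omega L/s}-2y^2}=n^{\omega/(2s)+o(1)}(1+x)^{d+1}.
$$
So Proposition~\ref{pr:transfer}, with $\De_1=(1,\tau)$ and $\De_2=(s,\infty)$, applies to $\phi/L^C$. By \eqref{eq:key},
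$$
|g(0)|\,\big||\nu|-|\nu'|\big|\le nL^C+\Big|\int\chi g\,\ud\nu\Big|+\Big|\int\chi g\,\ud\nu'\Big| .
$$
Now $\int\chi g\,\ud\nu=\int\chi g\,\ud\alpha-\int(1-\chi)g\,\ud\varrho$. Both integrals involve only $\lambda\ge a$, where $|g|\le L^C(1+\lambda)^d$. The first is at most $nL^C$ in absolute value because $\chi$ vanishes beyond $CL$. So is the second, because $\int(1+\lambda)^d\ud\varrho\le Cn$. The same holds for $\nu'$, and \eqref{eq:diam} follows.

Finally, suppose that the true community $\nu\in\mathcal M_a$ fits, and fix $a'<a$. For large $n$ we have $\hat a\ge a'$. Then $\nu$ and the community defining $\hat N$ both lie in $\mathcal M_{a'}$. Apply \eqref{eq:diam} with $a'$ in place of $a$, and let $a'\uparrow a$ and $\omega\uparrow\eff(c)$. \cqfd

\subsection{Proof of Theorem~\ref{th:obs}}

Put $\beta=1-1/\gamma\in(1/2,1)$ and $\kappa=\kappa(c,\gamma)$. The formula for $c\le c_0$ is \eqref{eq:legendre}, and Lemma~\ref{le:filter} gives $\kappa\ge\eff(c)/\gamma$. The function $W(u)-\beta u$ attains its maximum $1/\gamma$ only at $u=1$, where $G_c<W$. Hence $\kappa<1/\gamma$.

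\paragraph{Upper bound.}
Take $Q$ from Lemma~\ref{le:filter} with $\ell=\min\{L,\tau/c\}$, and write $Q/\gamma=\sum_{x\le\tau}\phi(x)\La_x$. By \eqref{eq:coef} and \eqref{eq:tail}, $|\phi|\le n^{1/2-\kappa+o(1)}$. The function $f=g_\phi-\e^{-\gamma\lambda}$ satisfies
$$
|\Ha f(u)|=\gamma^{-1}\e^{-u}\big(\e^{\beta u}-Q(u)\big)\le\min\{n^{-\kappa+o(1)},\e^{-u/\gamma}\}.
$$
By \eqref{eq:inv}, $|f(\lambda)-f(0)|\le n^{-\kappa+o(1)}\lambda$. Consider the estimator
$$
\phi(0)D-\sum_{x=1}^\tau\phi(x)n_x .
$$
Its bias is $\int(f(0)-f)\,\ud\nu$, which is at most $n^{1-\kappa+o(1)}$ in absolute value. Its variance is at most $4n\max\phi^2\le n^{2-2\kappa+o(1)}$. Chebyshev's inequality concludes.

\paragraph{Lower bound.}
We use \eqref{eq:lower} with $s=1$, $a=n^{-2}$ and $\psi=1-\e^{-\gamma\lambda}$. Let $\phi$ be observable and put $M=\max\{M(\phi),1/n\}$. It suffices to prove that $M\ge n^{-\kappa-o(1)}$.

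On $[0,a]$ we have $|g_\phi-\psi|\le(CM\sqrt n+\gamma)a\le M$. Thus $|g_\phi-\psi|\le M(1+\lambda)$ on $[0,\infty)$. Write $\phi=b-\phi_0$, where $b$ is a constant and $\phi_0$ vanishes beyond $\tau$. Then $|\phi_0|\le M\sqrt nL^C$. Put $f=g_{\phi_0}-\e^{-\gamma\lambda}$, so that
$$
g_\phi-\psi=b-1-f .
$$
For $\lambda\ge K'L$ with $K'$ large, the Chernoff bound gives $|f(\lambda)|\le M\e^{-\lambda/8}$. Evaluating the last display at $K'L$ shows that $|b-1|\le ML^C$. The same display then gives $|f|\le ML^C$ on $[0,K'L]$. Hence
$$
|\Ha f|+|(\Ha f)'|\le\int_0^\infty(1+\lambda)|f|\,\ud\lambda\le ML^C .
$$

Let $Q=\sum_x\phi_0(x)\La_x$ and $P=\beta Q-Q'$, a polynomial of degree at most $\tau$. Since $\Ha f=\e^{-u}Q-\gamma^{-1}\e^{-u/\gamma}$, we have
$$
\e^{-u}P=-(\Ha f)'-\gamma^{-1}\Ha f .
$$
Combining this with \eqref{eq:dict} and the formula for $\La_x'$ gives
$$
|P(u)|\le ML^C\min\{\e^u,\e^{(L+u)/2}\}.
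$$
Lemma~\ref{le:poly}, with $\ell=\max\{L,\tau/c\}$, now yields
$$
Q(0)=\int_0^\infty\e^{-\beta u}P(u)\,\ud u\le ML^C\int_0^\infty\e^{\ell G_c(u/\ell)-\beta u}\,\ud u\le Mn^{\kappa+o(1)} .
$$
On the other hand, $Q(0)=1/\gamma+\Ha f(0)\ge1/\gamma-ML^C$. Therefore $M\ge n^{-\kappa-o(1)}$. \cqfd

\end{document}
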